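# Attainable Cluster Consensus States of Large Matrix-weighted Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which cluster consensus values can be produced by switching on a large undirected matrix-weighted network. Edge weights come from an arbitrary library of positive or negative semi-definite matrices whose positive members have no common null vector. The agents form connected groups of fixed rational proportions and initially agree within each group. Every attainable cluster value lies in a convex set, defined by the separable Lyapunov functions of the library. Conversely, every point in the relative interior of this set is attained exactly, on every communication graph whose diameter is a sufficiently small fraction of its size. The same characterization holds for steady-state maps, where one switching signal must serve all such initial values. Four explicit conditions describe these maps whenever the range projections of the weights generate the same algebra as the weights. For a finite library, this hypothesis is also necessary for that description to hold for all group proportions. In particular, two rank-one weights in the plane suffice to realize every consensus-preserving linear map that keeps the average and strictly contracts disagreement.

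## 1. Introduction

Consensus protocols coordinate a multi-agent system through local interactions (Mesbahi and Egerstedt, 2010). When edges carry matrices rather than scalars, even a connected network may split into clusters (Trinh et al., 2018). This suggests using matrix weights to design cluster patterns, and raises the question of which patterns can be designed.

Existing answers are expressed through null spaces of matrix-valued Laplacians (Trinh et al., 2018; Pan et al., 2020, 2021, 2026; Niu et al., 2026). Pan et al. (2021) show that if each of finitely many networks recurs infinitely often, with a dwell time, then the steady state can only be the orthogonal projection of the initial state onto the common null space. Their Remark 3 shows that other limits occur for more general switching. They do not characterize these limits, and to the best of our knowledge no characterization is known.

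The closest results concern scalar weights. The states reachable by pairwise averaging were studied by Zylka (1985) and Lostaglio and Korzekwa (2022), and on graphs by Häggström and Hirscher (2015). Czartowski et al. (2023) showed that, with many copies of each value and all-to-all interaction, every majorized vector can be approximated; see also Fritz and Rivera (2025). These results rely on stochastic transition matrices, which are unavailable for matrix weights.

This paper makes three contributions. They concern any library of semi-definite weights whose positive members have no common null vector, and agents that start in agreement within connected groups of fixed rational proportions.

First, we show that Lyapunov functions of the form $\sum_iF(x_i)$ are a complete set of obstructions (Theorem 1). A cluster value that increases one of them is never attained. Every value in the relative interior of the remaining set is attained exactly, on every graph with a small enough ratio of diameter to size. The answer therefore depends on the library and not on the topology.

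Second, we obtain the same characterization for the steady-state maps produced by a switching signal that does not depend on the initial values (Theorem 2).

Third, we solve these conditions in closed form whenever the range projections generate the algebra of the weights (Theorem 3). This includes all libraries of projections and of rank-one matrices. For finite irreducible libraries of rank-one projections in dimension at least two, we also bound the size of a complete graph that achieves a given accuracy (Theorem 4).

The duality behind Theorem 1 belongs to the tradition of Strassen (1965). Reusing a small auxiliary population is the cancellation argument of Lieb and Yngvason (1999), which Fritz (2017) combines with the Hahn–Banach theorem in an abstract setting. Convexity relative to a matrix appears in the theory of $L^p$-dissipative operators (Cialdea and Maz'ya, 2006; Carbonaro and Dragičević, 2020). Here no specially prepared agents are supplied, the graph may be sparse, and the target is reached exactly.

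Notation and the problem are set up in §2 and §3. The results are proved in §4 and illustrated in §5, and §6 concludes. The Appendix states three published results used for Theorem 4.

## 2. Preliminaries

### 2.1. Notations

Write $\underline n=\{1,\dots,n\}$, and let $\mathbf 1_n$ be the all-ones vector. The Euclidean norm and its induced norm are denoted by $\|\cdot\|$. A *contraction* is a linear map of norm at most one, and *smooth* means $C^\infty$. The relative interior of a convex set is denoted by $\operatorname{ri}$.

For a nonzero symmetric semi-definite matrix $W$, put $\operatorname{sgn}(W)=1$ if $W\succeq0$ and $\operatorname{sgn}(W)=-1$ if $W\preceq0$. We call $W$ positive or negative accordingly. Let $|W|=\operatorname{sgn}(W)W$, and let $P_W$ be the orthogonal projection onto the range of $W$.

### 2.2. Graph Theory

A *communication graph* is a connected undirected graph $\mathcal G_0=(\mathcal V,\mathcal E_0)$ with $n\ge2$ nodes. Its edges are the links that may be switched on. Its diameter is denoted by $\operatorname{diam}\mathcal G_0$.

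Fix positive rationals $\alpha=(\alpha_1,\dots,\alpha_k)$ with sum one. An *$\alpha$-partition* divides $\mathcal V$ into *groups* $\mathcal V_1,\dots,\mathcal V_k$, where $\mathcal V_r$ has $\alpha_rn$ nodes and induces a connected subgraph.

For $a=(a_1,\dots,a_k)\in\mathbb R^{dk}$, let $Ea\in\mathbb R^{dn}$ be the state equal to $a_r$ on $\mathcal V_r$. For $x\in\mathbb R^{dn}$, let $E^+x\in\mathbb R^{dk}$ be the vector of group averages. With $\|a\|_\alpha^2=\sum_r\alpha_r\|a_r\|^2$, one has
$$\|Ea\|^2=n\|a\|_\alpha^2,\qquad \|E^+x\|_\alpha^2\le\|x\|^2/n .$$

## 3. Problem Formulation

Agent $i\in\mathcal V$ has state $x_i(t)\in\mathbb R^d$ and follows the protocol
$$\dot x_i=-\sum_{j:\,A_{ij}(t)\neq0}|A_{ij}(t)|\,\big(x_i-\operatorname{sgn}(A_{ij}(t))\,x_j\big).\tag{1}$$
In stacked form $\dot x=-L(t)x$, where $L(t)$ is the matrix-valued Laplacian. The transition matrix is denoted by $\Phi(t,0)$.

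A *library* $\mathcal W$ is a set, finite or infinite, of nonzero symmetric semi-definite $d\times d$ matrices. The following assumptions hold throughout.

**Assumption 1.** The weights $A_{ij}(t)=A_{ji}(t)$ are piecewise constant with a positive dwell time. Each is a nonnegative multiple of a member of $\mathcal W$, and it vanishes unless $(i,j)\in\mathcal E_0$.

**Assumption 2.** The positive members of $\mathcal W$ have no common nonzero null vector.

Assumption 2 enables a connected group to reach agreement. By finite dimensionality, some finite set $\mathcal W_0$ of positive members already satisfies it.

**Definition 1.** A switching network *attains* $b\in\mathbb R^{dk}$ from $a\in\mathbb R^{dk}$ if $\Phi(t,0)Ea\to Eb$ as $t\to\infty$. It *realizes* $T\in\mathbb R^{dk\times dk}$ if it attains $Ta$ from $a$ for every $a$.

Different groups may share a value, so Definition 1 covers the splitting and merging of clusters. Our aim is to find all attainable values and all realizable maps. The answer involves the following functions.

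**Definition 2.** A smooth function $F:\mathbb R^d\to\mathbb R$ is *$\mathcal W$-convex* if, for all $x,y\in\mathbb R^d$ and $W\in\mathcal W$, with $\sigma=\operatorname{sgn}(W)$,
$$\big\langle\nabla F(x)-\sigma\nabla F(y),\ |W|(x-\sigma y)\big\rangle\ge0.\tag{2}$$
For $a\in\mathbb R^{dk}$, define
$$\mathcal R(a)=\Big\{b\in\mathbb R^{dk}:\ \sum_r\alpha_rF(b_r)\le\sum_r\alpha_rF(a_r)\ \text{ for all $\mathcal W$-convex }F\Big\}.$$

**Remark 1.** For $\mathcal W=\{I\}$, condition (2) is ordinary convexity. If moreover $d=1$ and the groups have equal size, then $b\in\mathcal R(a)$ means that $a$ majorizes $b$.

## 4. Main Results

We begin with the properties of $\mathcal W$-convex functions.

**Lemma 1.**

(a) A smooth $F$ is $\mathcal W$-convex if and only if
$$\nabla^2F(x)\,|W|+|W|\,\nabla^2F(x)\succeq0\qquad(x\in\mathbb R^d,\ W\in\mathcal W)\tag{3}$$
and $W\nabla F$ is an odd map for every negative $W\in\mathcal W$.

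(b) For such $F$, the Hessian is positive semi-definite and commutes with every $P_W$.

(c) For such $F$, the sum $\sum_iF(x_i(t))$ is nonincreasing along (1).

*Proof.* (a) By differentiation in one direction and integration along a segment in the other, (3) is equivalent to
$$\langle\nabla F(x)-\nabla F(y),|W|(x-y)\rangle\ge0\quad\text{for all }x,y.\tag{4}$$
This is (2) for $\sigma=1$. For $\sigma=-1$, put $y=-x+th$ in (2), divide by $|t|$, and let $t\to0$ from both sides. This gives $W(\nabla F(x)+\nabla F(-x))=0$. Given this identity, the substitution $y\mapsto-y$ shows that (2) and (4) are equivalent.

(b) Let $H=\nabla^2F(x)$ and $\bar W=\sum_{W\in\mathcal W_0}W\succ0$. If $Hv=\lambda v$ with $v\ne0$, then (3) gives $2\lambda v^\top\bar Wv\ge0$. Hence $H\succeq0$.

If $Wv=0$, the quadratic form in (3) vanishes at $v$. The matrix in (3) therefore annihilates $v$, which gives $WHv=0$. So the symmetric matrix $H$ preserves $\operatorname{null}(W)$ and commutes with $P_W$.

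(c) Each active edge contributes a nonpositive multiple of the left side of (2) to the derivative. ∎

The function $\|x\|^2$ is $\mathcal W$-convex. Hence every transition matrix is a contraction, and $\|b\|_\alpha\le\|a\|_\alpha$ on $\mathcal R(a)$. Together with Lemma 1(b), this shows that $\mathcal R(a)$ is compact and convex.

Our constructions use one edge at a time. An *encounter* activates a single edge, with a weight in $\mathcal W$, for a duration $\tau\ge0$. A *schedule* is a finite sequence of encounters, and we identify it with its transition matrix. In a *continuous family* of schedules, the edges and weights are fixed and the durations depend continuously on a parameter.

The next lemma is a case of the periodic convergence result of Pan et al. (2021).

**Lemma 2.** Partition $\mathcal V$ into connected cells, and let $\Pi$ replace each state by the average over its cell. There is a schedule $\Phi_0$ with $\Phi_0\Pi=\Pi$ whose periodic repetition gives $\Phi(t,0)\to\Pi$.

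*Proof.* Use one encounter of unit duration for each edge inside a cell and each $W\in\mathcal W_0$. Every factor is symmetric, has eigenvalues in $(0,1]$, and fixes the range of $\Pi$ pointwise. If $\|\Phi_0x\|=\|x\|$, then every factor fixes $x$, so $x$ is constant on cells. Thus $\Phi_0$ has norm less than one on the invariant subspace $\operatorname{null}(\Pi)$. ∎

We now prove the central step: on a large complete graph, there is no obstruction beyond $\mathcal W$-convex functions.

**Lemma 3.** Let $b\in\mathcal R(a)$ and $\varepsilon>0$. There are a complete graph, an $\alpha$-partition and a schedule $\Phi$ with $\|E^+\Phi Ea-b\|_\alpha\le\varepsilon$.

*Proof.* It suffices, for each $\varepsilon\in(0,1)$, to find a schedule on some number $m$ of agents with $\|\Phi Ea-Eb\|^2\le C\varepsilon m$. Here $C$ denotes constants depending only on $a$, $b$ and $\alpha$.

*Step 1: separation.* Record an agent of group $r$ with state $x$ as the point $(r,x)$ of $\mathbb X=\underline k\times\mathbb R^d$. For a signed measure $\lambda$ on $\mathbb X$, put $w(\lambda)=\int(1+\|x\|^2)\,d|\lambda|$. Let
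$$\mu=\sum_r\alpha_r\delta_{(r,a_r)},\qquad\nu=\sum_r\alpha_r\delta_{(r,b_r)}.$$
An *exchange* is a quadruple $(p_1,p_2,p_1',p_2')\in\mathbb X^4$ such that some encounter takes two agents from $p_1,p_2$ to $p_1',p_2'$. For a finite nonnegative measure $\pi$ on $\mathbb X^4$, put
$$\partial\pi=\int\big(\delta_{p_1'}+\delta_{p_2'}-\delta_{p_1}-\delta_{p_2}\big)\,d\pi .$$
Let $\phi$ be a smooth even probability density on $\mathbb R^d$, supported in the ball of radius $\varepsilon$. Convolution with $\phi$ acts on the state variable. We claim that some finitely supported measure $\pi_0\ge0$ on exchanges satisfies
$$w\big((\nu-\mu-\partial\pi_0)*\phi\big)<\varepsilon.\tag{5}$$

Suppose not. In $L^1(\mathbb X,(1+\|x\|^2)dx)$, the Hahn–Banach theorem separates $(\nu-\mu)*\phi$ from the convex cone of all $(\partial\pi_0)*\phi$. The separating functional is integration against measurable functions $G_1,\dots,G_k$ of at most quadratic growth. The smooth functions $F_r=G_r*\phi$ then satisfy
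$$\sum_r\alpha_rF_r(b_r)>\sum_r\alpha_rF_r(a_r).\tag{6}$$
They also satisfy $F_r(x')+F_s(y')\le F_r(x)+F_s(y)$ for all $r,s$, whenever an encounter takes $(x,y)$ to $(x',y')$. Differentiating at duration zero gives
$$\langle\nabla F_r(x)-\sigma\nabla F_s(y),|W|(x-\sigma y)\rangle\ge0 .$$
For positive $W$, put $y=x+th$, divide by $|t|$, and let $t\to0$ from both sides. This gives $W(\nabla F_r-\nabla F_s)=0$. By Assumption 2, the functions $F_r$ differ only by constants. So $F_1$ is $\mathcal W$-convex, and (6) contradicts $b\in\mathcal R(a)$. This proves (5).

*Step 2: an identity between finite populations.* An encounter of sign $\sigma$ fixes every pair $(z,\sigma z)$. Adding this pair to the inputs and the outputs of its exchange therefore gives another exchange. Since $\phi$ is even, it follows that $(\partial\pi_0)*\phi=\partial\pi$ for a finite, compactly supported measure $\pi\ge0$ on exchanges.

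Let $K$ exceed the mass of $\pi$. Let $R\geq1$ bound $1+\|x\|^2$ for all $x$ within distance one of a state occurring in the support of $\pi$. Choose first an integer $N$ and then $h>0$ such that
$$KR\le\varepsilon N,\qquad h\le\varepsilon,\qquad NKh^2\le\varepsilon.$$

Round all states to a lattice, moving each by at most $h$. The images $\bar\mu,\bar\nu,\bar\pi$ of $\mu*\phi$, $\nu*\phi$, $\pi$ are finitely supported. Rounding multiplies $1+\|x\|^2$ by at most three, so $w(\bar\nu-\bar\mu-\partial\bar\pi)<3\varepsilon$.

Perturb the masses of the atoms to rational values. We can do so while keeping this strict inequality, the bound $K$, and the mass $\alpha_r$ of group $r$ under both $\bar\mu$ and $\bar\nu$. Let $M\ge2$ be a common denominator, and regard integer-valued nonnegative measures as multisets. Then $M\bar\pi$ is a list of at most $KM$ rounded exchanges. Let $\mathsf I$ and $\mathsf O$ be the multisets of their inputs and outputs.

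Put $\mathsf A=M\bar\mu$ and $\mathsf B=M\bar\nu$. Let $\mathsf S_+$ and $\mathsf S_-$ be the positive and negative parts of $M(\bar\nu-\bar\mu-\partial\bar\pi)$. Then
$$\mathsf A+\mathsf S_++\mathsf O=\mathsf B+\mathsf S_-+\mathsf I,\tag{7}$$
$$w(N\mathsf S_\pm+\mathsf I)\le3\varepsilon NM+2KMR\le5\varepsilon NM.\tag{8}$$

Let $X$ be the number of elements of $N\mathsf S_++\mathsf I$, and let $q$ be a common denominator of the $\alpha_r$. Since $\alpha_rqX\ge X$, we can add a multiset $\mathsf Z$ of points with state zero so that $N\mathsf S_++\mathsf I+\mathsf Z$ has exactly $\alpha_rqX$ elements in group $r$. By (8), $w(\mathsf Z)\le5q\varepsilon NM$.

*Step 3: the schedule.* Take $m=NM+qX$ agents, of which $\alpha_rm$ belong to group $r$. We construct reference states $z^0,\dots,z^N\in\mathbb R^{dm}$ such that the multiset of agents in $z^\ell$ is
$$(N-\ell)(\mathsf A+\mathsf S_+)+\ell(\mathsf B+\mathsf S_-)+\mathsf I+\mathsf Z .$$
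Choose any $z^0$ of this form. Given $z^\ell$ with $\ell<N$, select agents that make up $\mathsf I$, and pair them according to the list of rounded exchanges. Let $z^{\ell+1}$ result from replacing their states by the rounded outputs. By (7), it has the required multiset.

For each pair, choose an encounter whose exchange rounds to the listed one. Let $\Psi_\ell$ perform these encounters. Each encounter is a contraction, so each pair ends within $2\sqrt2\,h$ of its rounded output. The pairs are disjoint, hence
$$\|\Psi_\ell z^\ell-z^{\ell+1}\|^2\le8h^2KM .$$
For $\Phi=\Psi_{N-1}\cdots\Psi_0$, contractivity gives
$$\|\Phi z^0-z^N\|^2\le8N^2h^2KM\le8\varepsilon m .$$

Every point $(r,x)$ of $\mathsf A$ has $\|x-a_r\|\le2\varepsilon$, and every point $(r,x)$ of $\mathsf B$ has $\|x-b_r\|\le2\varepsilon$. The remaining agents of $z^0$ and $z^N$ are controlled by (8) and the bound on $w(\mathsf Z)$. Therefore
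$$\|Ea-z^0\|^2+\|z^N-Eb\|^2\le C\varepsilon m .$$
Now run $\Phi$ from the true initial state $Ea$ instead of $z^0$. Since $\Phi$ is a contraction, $\|\Phi Ea-Eb\|^2\le C\varepsilon m$. ∎

The next lemma removes the need for all-to-all communication.

**Lemma 4.** Fix $a$ and $\varepsilon>0$. Let $\Phi_y$ be a continuous family of schedules on an $\alpha$-partitioned complete graph, with $y$ in a compact set. There is $\delta>0$ with the following property. Every $\alpha$-partitioned graph $\mathcal G_0$ with $\operatorname{diam}\mathcal G_0\le\delta n$ carries a continuous family $\tilde\Phi_y$ such that
$$\|E^+\tilde\Phi_yEa-E^+\Phi_yEa\|_\alpha\le\varepsilon\quad\text{for all }y.$$
In each term, $E$ and $E^+$ refer to the graph concerned.

*Proof.* Let the complete graph have $m$ nodes. Put $D=\operatorname{diam}\mathcal G_0\ge1$ and $\eta=\sqrt{D/n}$. We may assume $\eta<1/(6m)$, so that also $\eta<\min_r\alpha_r$. Constants below are independent of $\mathcal G_0$, its partition and $y$.

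*Step 1: a small backbone.* Root a spanning tree of each group. While the tree has more than $\eta n$ nodes, mark a deepest node whose subtree has more than $\eta n$ nodes, and delete that subtree. Every group receives a mark, and there are at most $1/\eta$ marks in total. Removing the marked nodes from the original trees leaves components with at most $\eta n$ nodes.

Join one marked node to all the others by shortest paths in $\mathcal G_0$. The nodes on these paths form a connected set $\mathcal B$ with
$$|\mathcal B|\le(D+1)/\eta\le2\eta n .$$
Call the components left by removing $\mathcal B$ from the trees *pieces*. Each piece is connected, has at most $\eta n$ nodes, and has an edge to $\mathcal B$.

List the pieces of group $r$ in a row. Cut the row at the last boundary between pieces not exceeding each multiple of $|\mathcal V_r\setminus\mathcal B|/(\alpha_rm)$. This yields one union of pieces $\mathcal U_i$ for each node $i$ of the complete graph. It lies in the corresponding group, and
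$$\big|\,|\mathcal U_i|-n/m\,\big|\le3\eta n.\tag{9}$$
For $z\in\mathbb R^{dm}$, let $\iota z\in\mathbb R^{dn}$ equal $z_i$ on $\mathcal U_i$ and zero on $\mathcal B$.

*Step 2: one encounter.* Consider an encounter of $i$ and $j$ with weight $W$, sign $\sigma$ and duration $\tau$, taking $z$ to $z'$. Let $\Pi$ average over the following connected cells: the set $\mathcal U_i\cup\mathcal B$, each piece of $\mathcal U_j$, and each remaining node by itself.

For each piece $\mathcal C\subseteq\mathcal U_j$, let $L_{\mathcal C}$ be the Laplacian of one edge from $\mathcal C$ to $\mathcal B$ with weight $W$. Put $L=\sum_{\mathcal C}|\mathcal C|L_{\mathcal C}$. Then
$$\Psi_\tau:=\Pi e^{-\tau\Pi L\Pi}=\lim_{\ell\to\infty}\Big[\Pi\Big(\prod_{\mathcal C}e^{-\tau|\mathcal C|L_{\mathcal C}/\ell}\Big)\Pi\Big]^\ell ,$$
uniformly for bounded $\tau$. Indeed, on the fixed graph $\mathcal G_0$, the bracket is a contraction equal to $\Pi e^{-\tau\Pi L\Pi/\ell}+O(\ell^{-2})$. Fix a large $\ell$ and approximate each factor $\Pi$ by Lemma 2. This shows that $\Psi_\tau$ is a uniform limit of continuous families of schedules on $\mathcal G_0$.

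Apply $\Psi_\tau$ to $\iota z$ after replacing its value on $\mathcal B$ by $z_i$. The pieces of $\mathcal U_j$ obey identical equations, so they keep a common value $\zeta$. With $\xi$ the value on $\mathcal U_i\cup\mathcal B$,
$$\dot\zeta=-|W|(\zeta-\sigma\xi),\qquad\dot\xi=-\frac{|\mathcal U_j|}{|\mathcal U_i\cup\mathcal B|}\,|W|(\xi-\sigma\zeta).$$
By (9), the ratio is $1+O(\eta)$. Changing the values on $\mathcal B$ by $O(\|z\|)$ changes a state by $O(\sqrt{\eta n}\,\|z\|)$. Since $\Psi_\tau$ is a contraction,
$$\|\Psi_\tau\iota z-\iota z'\|\le C\sqrt{\eta n}\,\|z\|.$$

*Step 3: composition.* The initial state $Ea$ on $\mathcal G_0$ is within $C\sqrt{\eta n}$ of the image under $\iota$ of the initial state on the complete graph. The number of encounters is fixed, and by contractivity their errors at most add. By (9), the group averages of $\iota z$ and of $z$ differ by $O(\eta\|z\|)$. The total error in the group averages is thus at most $C\sqrt\eta$.

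Choose $\delta$ to make this at most $\varepsilon/2$. Then approximate the maps $\Psi_\tau$ by continuous families, with a further error of at most $\varepsilon/2$. ∎

A fixed-point argument now turns approximation into exact attainment.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $a\in\mathbb R^{dk}$.

(i) On every $\alpha$-partitioned graph and for every switching network, $E^+\Phi(t,0)Ea\in\mathcal R(a)$ for all $t$. In particular, every value attained from $a$ lies in $\mathcal R(a)$.

(ii) For every $b\in\operatorname{ri}\mathcal R(a)$ there is $\delta>0$ such that $b$ is attained from $a$ on every $\alpha$-partitioned graph with $\operatorname{diam}\mathcal G_0\le\delta n$. The switching network can be chosen eventually periodic, with one active edge at a time and weights from a finite subset of $\mathcal W$.

*Proof.* (i) Let $F$ be $\mathcal W$-convex and $x(t)=\Phi(t,0)Ea$. By Jensen's inequality and Lemma 1,
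$$\sum_r\alpha_rF\big((E^+x(t))_r\big)\le\frac1n\sum_iF(x_i(t))\le\sum_r\alpha_rF(a_r).$$

(ii) It suffices to find a schedule $\Phi$ on $\mathcal G_0$ with $E^+\Phi Ea=b$. We then follow it by periodic averaging over the groups, as in Lemma 2.

Let $p=\dim\mathcal R(a)$. If $p=0$, then $b=a$ and the empty schedule works. Otherwise choose a $p$-simplex $\Delta\subseteq\mathcal R(a)$, with vertices $b^0,\dots,b^p$, that has $b$ in its relative interior. Let $B\subseteq\Delta$ be a closed $\|\cdot\|_\alpha$-ball in the affine hull of $\mathcal R(a)$, with center $b$ and radius $\rho>0$.

By Lemma 3, there are schedules $\Phi^0,\dots,\Phi^p$ on complete graphs with $\|E^+\Phi^jEa-b^j\|_\alpha\le\rho/3$. By taking disjoint copies, we may assume that they have the same number of agents.

Take $N$ copies of this population, regarded as one complete graph. For $y=\sum_ju_jb^j\in\Delta$, in barycentric coordinates, divide $[0,N]$ into consecutive intervals of lengths $Nu_0,\dots,Nu_p$. Let $\omega_{cj}(y)$ be the length of the intersection of the $j$-th interval with $[c-1,c]$. Let copy $c$ run $\Phi^0,\dots,\Phi^p$ in turn, with the durations in $\Phi^j$ multiplied by $\omega_{cj}(y)$. This defines a continuous family $\Phi_y$.

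All but at most $p$ copies run a single schedule $\Phi^j$ in full. The group averages of every copy, and the vertices $b^j$, have norm at most $\|a\|_\alpha$. Since $y=N^{-1}\sum_{c,j}\omega_{cj}(y)b^j$, for large $N$ we get
$$\|E^+\Phi_yEa-y\|_\alpha\le\frac\rho3+\frac{2p\|a\|_\alpha}N\le\frac{2\rho}3 .$$

Apply Lemma 4 with $\varepsilon=\rho/3$ to obtain $\delta$ and $\tilde\Phi_y$. The map $g(y)=E^+\tilde\Phi_yEa$ is continuous and satisfies $\|g(y)-y\|_\alpha\le\rho$. By (i), it takes values in $\mathcal R(a)$. Hence $y\mapsto b+y-g(y)$ maps $B$ into itself. By Brouwer's theorem it has a fixed point, and there $g(y)=b$. ∎

**Remark 2.** Neither restriction in (ii) can simply be dropped. Take $d=1$, $\mathcal W=\{1\}$, two equal groups and $a=(1,-1)$. Then $\mathcal R(a)=\{(\theta,-\theta):|\theta|\le1\}$. The boundary point $\theta=-1$ is never attained, because any motion strictly decreases $\|x\|$. On a path split into halves, the differences $x_i-x_{i+1}$ obey a linear system with nonnegative off-diagonal coefficients. They stay nonnegative, so no $\theta<0$ is attained.

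On the other hand, $\operatorname{diam}\mathcal G_0/n\to0$ for square grids, balanced binary trees, stars and expanders.

The signal in Theorem 1 depends on $a$. To remove this dependence, we follow all initial values at once. Let $\mathbb Y=\mathbb R^{d\times dk}$ carry the Frobenius inner product. Acting by left multiplication, $\mathcal W$ is a library on $\mathbb Y$ that satisfies Assumption 2. Let $T_r,J_r\in\mathbb Y$ be the $r$-th block rows of $T$ and of $I_{dk}$. Define
$$\mathcal T=\Big\{T:\ \sum_r\alpha_rF(T_r)\le\sum_r\alpha_rF(J_r)\ \text{ for all $\mathcal W$-convex }F:\mathbb Y\to\mathbb R\Big\}.$$

**Theorem 2.** Under Assumptions 1 and 2, every realized map lies in the compact convex set $\mathcal T$. For each $T\in\operatorname{ri}\mathcal T$ there is $\delta>0$ such that $T$ is realized on every $\alpha$-partitioned graph with $\operatorname{diam}\mathcal G_0\le\delta n$.

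Moreover, on such a graph and for any $\varepsilon>0$, the realizing network can be chosen with the following property. From every $x(0)\in\mathbb R^{dn}$, the solution converges to a state $x^*$ that is constant on groups, and
$$\|x^*-ETE^+x(0)\|\le\varepsilon\|x(0)\|.$$

*Proof.* The block rows of $\Phi(t,0)E$ solve (1) in $\mathbb Y$, starting from $J_r$ on $\mathcal V_r$. The first two assertions are therefore Theorem 1 on $\mathbb Y$.

The network constructed there consists of a schedule $\Phi$ with $E^+\Phi E=T$, followed by averaging over the groups. Precede it by $\Phi_0^\ell$ from Lemma 2, with the groups as cells. The new network still realizes $T$. Its limiting transition matrix is $EE^+\Phi\Phi_0^\ell$, which tends to $ETE^+$ as $\ell\to\infty$. ∎

We next compute $\mathcal T$. Let $\mathfrak A$ be the real algebra generated by $\mathcal W$, and let $\mathfrak P\subseteq\mathfrak A$ be the algebra generated by the projections $P_W$. Both are closed under transposition, and both contain $I$ by Assumption 2. Let $\mathcal N$ be the common null space of the negative members of $\mathcal W$, with $\mathcal N=\mathbb R^d$ if there are none. Consider the following conditions on a matrix $T$ with $d\times d$ blocks $T_{rs}$:

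- **(C1)** $T_{rs}\in\mathfrak A$ for all $r,s$.
- **(C2)** $\|Ta\|_\alpha\le\|a\|_\alpha$ for all $a$.
- **(C3)** $T(\mathbf 1_k\otimes v)=\mathbf 1_k\otimes v$ for all $v\in\mathcal N$.
- **(C4)** For every common unit eigenvector $v$ of $\mathcal W$, the numbers $t_{rs}=v^\top T_{rs}v$ satisfy $\sum_s|t_{rs}|\le1$ and $\sum_r\alpha_r|t_{rs}|\le\alpha_s$.

**Theorem 3.** Let Assumption 2 hold.

(i) Every $T\in\mathcal T$ satisfies (C1)–(C4).

(ii) If $\mathfrak P=\mathfrak A$, then for every $\alpha$ the set $\mathcal T$ consists of all matrices satisfying (C1)–(C4).

(iii) If $\mathcal W$ is finite and $\mathfrak P\ne\mathfrak A$, then for $\alpha=(\frac12,\frac12)$ some matrix satisfying (C1)–(C4) is not in $\mathcal T$.

*Proof.* (i) The conditions are closed and $\operatorname{ri}\mathcal T$ is dense in $\mathcal T$. By Theorem 2, it suffices to check them for $E^+\Phi(t,0)E$.

The blocks of $\Phi(t,0)$ lie in $\mathfrak A$, and $\Phi(t,0)$ is a contraction that fixes $\mathbf 1_n\otimes v$ for $v\in\mathcal N$. This gives (C1)–(C3). Along a common eigenvector, (1) is a scalar system whose Laplacian is symmetric and diagonally dominant with nonnegative diagonal. Its transition matrix has absolute row and column sums at most one, which gives (C4).

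(ii) Let $T$ satisfy (C1)–(C4), and let $F:\mathbb Y\to\mathbb R$ be $\mathcal W$-convex. By Lemma 1(b) and $\mathfrak P=\mathfrak A$, the Hessian of $F$ commutes everywhere with left multiplication by $\mathfrak A$.

Let $Q_1,\dots,Q_\ell$ be the orthogonal projections onto the joint eigenspaces of $\mathcal W$ in $\mathbb R^d$, if there are any. Put $Q_0=I-\sum_{j\ge1}Q_j$. Each joint eigenspace is invariant under $\mathcal W$, and it is the null space of a finite sum $\sum_W(W-\lambda_WI)^2$. Hence every $Q_j$ belongs to $\mathfrak A$ and commutes with it.

The Hessian is therefore block diagonal, and
$$F(X)=F(0)+\langle\nabla F(0),X\rangle+\sum_{j=0}^\ell f_j(Q_jX),$$
where each $f_j$ is convex and nonnegative on $Q_j\mathbb Y$, with $f_j(0)=0$. We check the inequality defining $\mathcal T$ term by term, using $T_r=\sum_sT_{rs}J_s$.

*The linear term.* By Lemma 1(a), the columns of $\nabla F(0)$ lie in $\mathcal N$. A contraction and its adjoint have the same fixed vectors. So (C2) and (C3) give $v^\top\sum_r\alpha_rT_r=v^\top\sum_r\alpha_rJ_r$ for $v\in\mathcal N$, and this term contributes equally to both sides.

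*The terms with $j\ge1$.* By (C1), $Q_jT_{rs}=t_{rs}Q_j$, with $t_{rs}$ as in (C4). If the eigenspace lies in $\mathcal N$, then $\sum_st_{rs}=1$ by (C3), and (C4) forces $t_{rs}\ge0$. Otherwise some negative weight acts on it as a nonzero scalar, and $f_j$ is even by Lemma 1(a). In both cases, convexity and (C4) give
$$\sum_r\alpha_rf_j(Q_jT_r)\le\sum_{r,s}\alpha_r|t_{rs}|\,f_j(Q_jJ_s)\le\sum_s\alpha_sf_j(Q_jJ_s).$$

*The term with $j=0$.* Let $\Theta$ be the third derivative of $F$ at any point, a symmetric trilinear form. Differentiating the commutation relation shows that a weight can be moved from any argument of $\Theta$ to any other. Thus, for $W,W'\in\mathcal W$,
$$\Theta(WW'U,V,Z)=\Theta(U,WV,W'Z)=\Theta(W'WU,V,Z).$$
The subspace $\mathcal S=\{U:\Theta(U,\cdot,\cdot)=0\}$ is therefore invariant under $\mathcal W$ and contains the ranges of all commutators of weights. So the weights preserve $\mathcal S^\perp$ and commute on it. It follows that $\mathcal S^\perp$ is spanned by common eigenvectors, which $Q_0$ annihilates. Hence $Q_0\mathbb Y\subseteq\mathcal S$, and $f_0$ is quadratic.

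We can thus write $f_0(Q_0X)=\langle X,H X\rangle$, where the operator $H\succeq0$ on $\mathbb Y$ commutes with $\mathfrak A$. So does $H^{1/2}$, and by (C1),
$$H^{1/2}(T_r)=\sum_sT_{rs}\,H^{1/2}(J_s).$$
Applying (C2) to each column gives the required inequality.

(iii) Some weight, and hence one of its spectral projections $Q\in\mathfrak A$, lies outside $\mathfrak P$. By the double commutant theorem, some matrix $K$ commutes with $\mathfrak P$ but not with $Q$. The orthogonal matrix
$$T=\begin{bmatrix}I-Q&Q\\Q&I-Q\end{bmatrix}$$
satisfies (C1)–(C4).

For $u,v\in\mathbb R^{2d}$, put $F(X)=\langle X,X\rangle+\varepsilon\,(Xu)^\top KXv$. Its Hessian is $2I+\varepsilon H_1$, where $H_1$ commutes with every $P_W$. The operator in (3) vanishes on the null space of $W$, and for small $|\varepsilon|$ it is positive definite on the range of $W$. Since $\mathcal W$ is finite and $\nabla F$ is odd, $F$ is $\mathcal W$-convex for all small $\varepsilon$ of either sign.

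If $T\in\mathcal T$, it follows that $u^\top T^\top(I_2\otimes K)Tv=u^\top(I_2\otimes K)v$ for all $u,v$. Then $T$ commutes with $I_2\otimes K$, so $QK=KQ$, a contradiction. ∎

**Remark 3.** The equality $\mathfrak P=\mathfrak A$ holds whenever every weight is a multiple of a projection. This covers rank-one couplings and the weights $I-gg^\top$, $\|g\|=1$, of bearing-based control. It fails for every positive definite library that contains a non-scalar matrix, since then $\mathfrak P=\mathbb RI$.

Call $\mathbf 1_k\otimes\mathbb R^d$ the consensus space, and $\{a:\sum_r\alpha_ra_r=0\}$ the disagreement space.

**Corollary 1.** Let $d\ge2$, let all members of $\mathcal W$ be positive, and let $\mathfrak P=\mathbb R^{d\times d}$. The following statements hold on every $\alpha$-partitioned graph for which $\operatorname{diam}\mathcal G_0/n$ is below a positive threshold depending on the data.

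(a) Let $T$ be the identity on the consensus space and map the disagreement space into itself with $\alpha$-norm less than one. Then $T$ is realized.

(b) Let $\sum_r\alpha_rb_r=\sum_r\alpha_ra_r$ and $\|b\|_\alpha<\|a\|_\alpha$. Then $b$ is attained from $a$.

With weak inequalities in place of strict ones, these conditions are necessary on every graph.

*Proof.* There is no common eigenvector, so (C1) and (C4) impose nothing. By Theorem 3, $\mathcal T$ consists of the direct sums of the identity on the consensus space and a contraction of the disagreement space. Theorem 2 gives (a) and its necessity.

Linear functions and $\|x\|^2$ are $\mathcal W$-convex. So $\mathcal R(a)$ is contained in the ball of all $b$ with the same average as $a$ and $\|b\|_\alpha\le\|a\|_\alpha$. This ball equals $\mathcal Ta$, which lies in $\mathcal R(a)$ by Theorem 2, Theorem 1(i) and closedness. Theorem 1 now gives (b) and its necessity. ∎

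**Remark 4.** Corollary 1 is consistent with the projection formula of Pan et al. (2021), because the edges between groups stop being activated after a finite time. It shows how much that formula depends on recurrence. Without recurrence, the limit need be neither idempotent nor symmetric.

Lemma 3 gives no bound on the number of agents. For rank-one libraries, a direct construction does.

**Theorem 4.** Let $d\ge2$, and let $\mathcal W$ be a finite set of matrices $uu^\top$, $\|u\|=1$, with no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. There are constants $C,c$, depending only on $\mathcal W$ and $\alpha$, with the following property. For every $T\in\mathcal T$ and $\varepsilon\in(0,\frac12)$, a map within $\varepsilon$ of $T$ is realized on a complete graph with at most $C\varepsilon^{-2}\log^c(1/\varepsilon)$ agents.

*Proof.* Fix $m\ge2k+1$ with every $\alpha_rm$ an integer, and put $\mathbb D=\mathbf 1_m^\perp\otimes\mathbb R^d$. For $i\ne j$ and $uu^\top\in\mathcal W$, call $\beta=(e_i-e_j)\otimes u$ a *root*. The reflection $S=I-\beta\beta^\top$ swaps the $u$-components of agents $i$ and $j$. Let $\Gamma$ be the group generated by these reflections.

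The vectors $u$ span $\mathbb R^d$ and cannot be split into two nonempty, mutually orthogonal sets. The same then holds for the roots in $\mathbb D$. An invariant subspace of a reflection either contains its root or is orthogonal to it. So $\Gamma$ acts irreducibly on $\mathbb D$.

Next choose weights $uu^\top$ and $vv^\top$ for which $\gamma=u^\top v$ satisfies $0<|\gamma|<1$. The root $(e_1-e_2)\otimes u$ makes angles of cosine $\gamma$ and $\gamma/2$ with $(e_1-e_2)\otimes v$ and $(e_1-e_3)\otimes v$. If $\Gamma$ were finite, both angles would be rational multiples of $\pi$. The second would make $\gamma$ an algebraic integer, and the first would put all its conjugates in $[-1,1]$. Their product would be a nonzero integer of modulus less than one. So $\Gamma$ is infinite, and by Lemma 5 it is dense in $O(\mathbb D)$.

By (C2) and (C3), $T$ is the direct sum of the identity on the consensus space and a contraction of the disagreement space. The map $E/\sqrt m$ embeds the latter space isometrically in $\mathbb D$, with codimension larger than its dimension. A contraction is a corner of an orthogonal matrix of twice its size, and a spare dimension adjusts the determinant. Hence $T=E^+UE$ for some $U\in SO(\mathbb D)$, extended by the identity on $\mathbb D^\perp$.

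Apply Lemma 6 to the products of two generating reflections. It shows that $U$ is within $\varepsilon/3$ of a product of $\ell=O(\log^{c'}(1/\varepsilon))$ generating reflections, for a constant $c'$.

Now replace each of the $m$ agents by a block of $N$ agents. As its duration grows, an encounter with weight $uu^\top$ tends to the averaging of two $u$-components. By Lemmas 7 and 2, schedules therefore approximate $(1-\epsilon_N)S+\epsilon_NI$ arbitrarily well on states that are constant on blocks, where $\epsilon_N=O(N^{-1/2})$. Replacing all $\ell$ reflections by these maps causes an error of at most $2\ell\epsilon_N$. This is below $\varepsilon/3$ for some $N=O(\varepsilon^{-2}\log^{2c'}(1/\varepsilon))$. A final averaging over the groups completes the construction. ∎

## 5. Illustrative Examples

The following examples are computed by hand. Let $d=2$ and
$$\mathcal W=\left\{\begin{bmatrix}1&0\\0&0\end{bmatrix},\ \frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}\right\}.$$
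These two projections and their two products span $\mathbb R^{2\times2}$, so Corollary 1 applies.

Divide a large square grid, with side a multiple of 100, into three strips with $\alpha=(0.01,0.49,0.5)$. Take
$$a=(e_1,\ e_1,\ -e_1),\qquad b=\big(9e_2,\ -\tfrac1{11}e_2,\ -\tfrac1{11}e_2\big).$$
Both averages are zero, and $\|b\|_\alpha^2=9/11<1=\|a\|_\alpha^2$. So $b$ is attained exactly. One percent of the agents form a cluster nine times farther from the average than any initial state, in a direction in which all initial states agree.

Now replace $\mathcal W$ by all positive definite matrices of condition number at most $7+4\sqrt3$. By the Kantorovich inequality, a positive definite matrix of condition number $\kappa$ turns a vector by at most $\arcsin\frac{\kappa-1}{\kappa+1}$. This angle is at most $60^\circ$ for the weights and at most $30^\circ$ for the Hessian of $F(x)=\|x\|^4$. Hence (3) holds; this is the case $p=4$ of the condition of Cialdea and Maz'ya (2006). Since
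$$\sum_r\alpha_rF(b_r)>65>1=\sum_r\alpha_rF(a_r),$$
the same target is unattainable on every graph.

Finally, return to the two projections and split a large grid into halves. For any $G\in\mathbb R^{2\times2}$ with $\|G\|<1$, Corollary 1 realizes
$$T=\frac12\begin{bmatrix}I+G&I-G\\I-G&I+G\end{bmatrix}.$$
For instance, one fixed switching signal can rotate the offset between the two clusters by $90^\circ$ and retain $99\%$ of its length, whatever the initial offset.

## 6. Conclusion

For libraries satisfying Assumption 2, and for connected groups on graphs of small relative diameter, separable Lyapunov functions determine the attainable cluster values and the realizable steady-state maps, up to the relative boundary. When the range projections generate the algebra of the weights, the description reduces to four explicit conditions. The results do not decide individual boundary points, and they do not characterize graphs whose diameter is comparable to their size. The threshold $\delta$ is not explicit, and a size bound is obtained only for the approximate realization in Theorem 4.

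## 7. Appendix

**Lemma 5** (Eaton and Perlman, 1977). A subgroup of $O(D)$ that is generated by hyperplane reflections, is infinite, and acts irreducibly on $\mathbb R^D$ is dense in $O(D)$.

**Lemma 6** (Solovay–Kitaev theorem; see Kuperberg, 2023, for connected semisimple groups). Let $D\ge3$, and let a finite set closed under inversion generate a dense subgroup of $SO(D)$. There are constants $C,c'$ such that, for $\varepsilon\in(0,\frac12)$, every element of $SO(D)$ is within $\varepsilon$ of a product of at most $C\log^{c'}(1/\varepsilon)$ generators.

**Lemma 7** (Czartowski et al., 2023, Lemma 1). Take two lists of $N$ numbers, with constant values $\xi$ and $\zeta$. For all $(i,j)$ in lexicographic order, replace entry $i$ of the first list and entry $j$ of the second by their mean. The final averages of the two lists are $(1-\epsilon_N)\zeta+\epsilon_N\xi$ and $(1-\epsilon_N)\xi+\epsilon_N\zeta$, where $\epsilon_N=(\pi N)^{-1/2}+o(N^{-1/2})$.
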